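# Minimum Path-Norm Interpolation with Deep ReLU Networks is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network of unrestricted width can fit any dataset, so training it amounts to finding an interpolator of least complexity. When complexity is the path norm, this problem is convex at every depth, but its computational complexity has been unknown: existing results give NP-hardness for two layers. We show that, with the depth as part of the input, approximating the least path norm of an interpolator is PSPACE-complete. Hardness holds at inverse-polynomial accuracy, for a single output, and with or without biases. The proof involves perturbations that leave the predictions on a retained set unchanged. Applied layer after layer, such perturbations generate martingales, and a few further samples force the martingale to describe a winning prover in an interactive proof. The construction also shows that the representer bound of $n^{L-\ell}$ neurons in layer $\ell$ has the optimal exponent, even for nearly optimal networks.

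## 1 Introduction

Most of the complexity theory of neural network training assumes that the architecture is part of the input. Fitting the data is then NP-hard [BR92] and, over real weights, $\exists\mathbb R$-complete [AKM21, BHJMW23]. The difficulty in these results comes from having too few neurons.

In the *overparameterized* regime, neurons are plentiful and fitting is easy. What remains is to choose among the interpolators, usually by minimizing a norm of the weights. The path norm [NTS15] is a standard choice. It controls generalization independently of the width [NTS15, GRS18], and it underlies the Banach spaces proposed for deep networks [EW20, NN26]. At unrestricted width its unit ball is convex, so minimum-norm interpolation of $n$ samples is a convex problem in $\mathbb R^n$.

We ask how hard this convex problem is. Its two-layer version, with Euclidean input weights, is NP-hard under randomized reductions [CMM21]. To our knowledge, no stronger hardness was known at any depth. In the other direction, the representer theorems [EW20, NN26] give optimal networks with $n^{L-1}$ neurons in the first layer, which yields only certificates of exponential size. We close this gap.

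Our construction has a parallel in the work of Block, Mokhtari and Shakkottai [BMS25] on unlearning. They split the data into a retain set and a forget set. They then search for a simple interpolator of the retain set through perturbations orthogonal to the model gradients on it, restricted so that the linearization is exact. They use this freedom to erase information from a network, and we use a similar freedom to store information. Our retain set is labeled by one linear function, so a network of width one is optimal for it. The perturbations that it cannot detect are rich enough to hold an exponentially large strategy, and our forget set checks that strategy.

**Theoretical Contributions.** We prove that it is PSPACE-hard to distinguish two cases (Theorem 1). In the first, a depth-$L$ network of path norm $1$ interpolates the data. In the second, no network of any depth with path norm at most $1+n^{-C}$ fits the data within $n^{-C}$. The result extends to constrained and penalized least squares (Corollary 1). We also show that at each fixed depth, nearly optimal networks can require $\Omega(n^{L-\ell})$ neurons in every hidden layer $\ell$ at once (Theorem 2). For the $\ell_1$ path norm, this answers the question in [NN26] of whether the width bound can be improved.

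**Algorithmic Contributions.** We apply the last-layer pruning step of [BMS25] recursively to approximate the optimum in polynomial space, even to exponentially small relative error (Theorem 3). The algorithm never stores the network whose existence it certifies.

**Related work.** The closest results concern two layers. Neyshabur, Tomioka and Srebro [NTS15] proved convexity together with conditional hardness of learning. Bach [Bac17] showed that adding the best neuron is hard. Celentano, Misiakiewicz and Montanari [CMM21] proved NP-hardness of the infinite-width problem at inverse-polynomial accuracy. PSPACE-hardness is known for predicting the trajectory of online gradient descent [CRW19], which concerns one algorithm and not the optimum. Under weight decay, $O(n^2)$ neurons per layer suffice [JGHG22, SPLN24], so that problem lies in $\exists\mathbb R$. The bound of $n$ neurons per layer in [HSB25] concerns a different formulation.

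We borrow several tools. Unfolding a network into a tree appears in [NTS15], and reading normalized weights as a Markov chain appears in [BK18]. Splitting a belief into a martingale is classical [AM95]. We reduce from games against chance [Pap85], in the gapped form given by IP = PSPACE [LFKN92, Sha92].

## 2 Interpolation at Unrestricted Width

We first state the problem and then rewrite networks in a form that makes their path norm explicit. Standard notation is collected in Appendix A, and all proofs are in Appendix B.

### 2.1 Defining Training Beyond Data Fit

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ have distinct inputs, and let $\sigma(s)=\max(s,0)$. A network of depth $L\ge2$ and its path norm are
$$
f_\theta(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad R(\theta)=|W_L|\cdots|W_1|\mathbf 1,
$$
where absolute values are entrywise. The output is scalar and the hidden widths are arbitrary. Biases are not penalized, and Corollary 1 covers the other conventions. We study
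$$
\nu_L(\mathcal D)=\min\{R(\theta): \theta\text{ has depth }L,\ f_\theta(x_i)=y_i\text{ for all }i\}.
$$

**Definition 1.** An instance of *path-norm interpolation* consists of a rational dataset $\mathcal D$, a depth $L$ in unary, and rationals $r,\varepsilon>0$. The task is to distinguish $\nu_L(\mathcal D)\le r$ from $\nu_L(\mathcal D)>(1+\varepsilon)r$.

### 2.2 Networks as Random Paths

A *lower clip* with threshold $a$ is the map $s\mapsto\max(s,a)-\max(0,a)$. An *upper clip* is the map $s\mapsto\min(s,a)-\min(0,a)$. Clips fix $0$, are nondecreasing, and are $1$-Lipschitz in each of $s$ and $a$.

A *clip tree* of height $L$ is a finite rooted tree with all leaves at distance $L$ from the root, equipped as follows.

- Each leaf carries a function $\varphi(x)=\pm x_j$.
- Each other node $v$ carries a probability distribution on its children. We write $\zeta_v$ for the resulting average of the children's functions.
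- Each *inner* node $v$, meaning neither the root nor a leaf, carries a clip $\chi_v$ and the function $\varphi_v=\chi_v\circ\zeta_v$.

The tree computes $g=\zeta_{\mathrm{root}}$. The distributions define a random path from the root to a leaf, and we let $J\in[d]$ be the coordinate at that leaf. The *state* $\pi_v\in\mathbb R^d$ is the law of $J$ for the path started at $v$. States form a martingale along the path.

**Lemma 1.** *If $\theta$ has depth $L$ and $R(\theta)>0$, then $f_\theta=f_\theta(0)+R(\theta)\,g$ for a clip tree of height $L$. Each inner node at distance $t$ from the root is a copy of a neuron in layer $L-t$, and its state depends only on that neuron. Conversely, every clip tree of height $L$ is computed by a depth-$L$ network with $R=1$ and one neuron per inner node.*

We call a tree *monotone* if all leaves have sign $+$ and every inner node has $\varphi_v=\max(\zeta_v,a_v)$ with $a_v\le0$.

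## 3 Our Proposed Reduction

Consider a neuron that computes $\langle\pi,x\rangle$, up to a constant, on all retained inputs, and suppose every later neuron is active on those inputs. Split it into copies that receive shares $p_i$ of its outgoing weights, and move the linear map of copy $i$ to $\pi+\Delta_i$. At a retained input $x$, the model gradient with respect to $\Delta_i$ is proportional to $p_ix$. If the retained inputs span $\mathbb R^d$, the orthogonal-gradient constraint of [BMS25] becomes
$$
\sum_ip_i\Delta_i=0.
$$
This is one step of a martingale. The linearization is exact while no copy turns off at a retained input, and the path norm is unchanged while the weights remain probability vectors. Each layer allows one more step.

The retain set therefore cannot see which martingale the network holds. It only limits how high each threshold may be, given the state. We will add forget samples that push the thresholds up to these limits, and this will impose linear constraints of our choice on the martingale.

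Fix integers $k,m\ge1$ and the alphabet $Z=\{0,1\}\times\{0,\dots,m-1\}$. We call the first component of a letter its *coin*. Index the $d=2mk$ input coordinates by pairs $(t,z)\in[k]\times Z$. Let $\mathbf 1_t$ be the indicator of block $t$, and let $\mathbf 1_{t,b}$ be the indicator of the half of that block with coin $b$. For a word $\omega\in Z^k$, let $\iota(\omega)$ be the indicator of the $k$ coordinates $(t,\omega_t)$. The *forecasts* of a random word are
$$
q^t=\mathbb E[\iota(\omega)\mid\omega_1,\dots,\omega_t].
$$

**Definition 2.** A *specification* is a list of finite sets $H_1,\dots,H_k\subset[-1,1]^d$. A random word *satisfies* it if:

1. each letter is marginally uniform on $Z$;
2. each coin is fair conditionally on the earlier letters;
3. $\langle h,q^t\rangle\ge0$ almost surely for all $t$ and all $h\in H_t$.

Let $\bar H_t$ consist of $H_t$, the zero vector, the vectors $\pm(\mathbf 1_s-\mathbf 1/k)$ for $s\in[k]$, and, if $t<k$, the vectors $\pm(\mathbf 1_{t+1,0}-\mathbf 1_{t+1,1})$. A satisfying word obeys condition 3 for all of $\bar H_t$. Set
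$$
c_t=1+\frac{t}{2k},\qquad\eta=\frac1{4k^2}.
$$

The dataset of the specification is $\mathcal D=\mathcal D_r\cup\mathcal D_f$. The retain set $\mathcal D_r$ gives the label $\langle\mathbf 1,x\rangle/d$ to each of the following inputs:

- the *anchors* $0$ and $\mathbf 1$;
- the *pins* $-e_j$, for $j\in[d]$;
- the *guards* $-c_t\mathbf 1_{t,b}+\eta h$, for $t\in[k]$, $b\in\{0,1\}$ and $h\in\bar H_t\cup\{-\mathbf 1_{t,1-b}\}$.

The forget set $\mathcal D_f$ has one *probe* for each coordinate $j=(t,z)$, with input $-2e_j$ and label $-c_t/d$.

Repeated samples are listed once. No probe equals a retained input, because retained inputs have entries at least $-7/4$. All inputs lie in $[-2,1]^d$, and
$$
2d+2\le n\le 2d+2+2\sum_{t=1}^k(|H_t|+2k+4).\tag{1}
$$

## 4 Theoretical Guarantees

We show that this dataset has an interpolator of path norm near $1$ essentially when the specification can be satisfied. We then apply this to two specifications. Throughout, $A\lesssim\delta$ means $A\le C_0d^{C_0}\delta$ for an absolute constant $C_0$.

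### 4.1 From Words to Networks

**Lemma 2.** *If a random word satisfies the specification, then $\nu_{k+1}(\mathcal D)=1$.*

The network has one neuron for each prefix of the word, and the state of that neuron is $q^t/k$.

### 4.2 From Networks to Words

For the converse we must handle arbitrary signs, biases and depth. The anchors reduce this to the monotone case.

**Lemma 3.** *Let a clip tree compute $g$. Changing only its leaf signs and its clips gives a monotone tree computing $g'$, with $|g(x)-g'(x)|\le4(1-g(\mathbf 1))$ on $[-2,1]^d$.*

A monotone tree evaluates an optimal stopping problem, in which one either stops at $v$ and collects $a_v$, or reaches a leaf and collects $x_J$. We read the word off the nodes at which the probes stop.

**Lemma 4.** *Let $\delta\le1/4$. Suppose a network of any depth has $R(\theta)\le1+\delta$ and fits every sample of $\mathcal D$ within $\delta$. Then the random path of its tree determines a word $\omega$ and nodes $T_1,\dots,T_k$ on the path such that:*

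1. *$|\Pr(\omega_t=z)-1/(2m)|\lesssim\delta$ for all $t$ and $z$;*
2. *$\mathbb E\langle h,q^t\rangle_-\lesssim\delta$ for all $t$ and all $h\in\bar H_t$;*
3. *outside an event of probability $\lesssim\delta$, the nodes $T_1,\dots,T_k$ are distinct inner nodes visited in this order, and $(\omega_1,\dots,\omega_t)$ equals a fixed function of $\pi_{T_t}$ for each $t$.*

The loss is polynomial in $d$ and independent of the size of the network. This is what gives an inverse-polynomial gap.

### 4.3 Hardness of Training

**Theorem 1.** *There is an absolute constant $C$ with the following property. Every language in PSPACE has a polynomial-time reduction that outputs a depth $L$ and a dataset $\mathcal D$ of $n\ge\max(L,d)$ samples, with all numerators and denominators at most $n^C$ in absolute value, such that:*

- *on a yes-instance, $\nu_L(\mathcal D)=1$;*
- *on a no-instance, every network of any depth and width either has $R(\theta)>1+n^{-C}$ or misses some label by more than $n^{-C}$.*

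The hardness therefore does not depend on high-precision numbers or on exact interpolation.

**Corollary 1.** *With $\lambda$ part of the input, it is PSPACE-hard to approximate either*
$$
\inf_{R(\theta)\le r}\sum_i(f_\theta(x_i)-y_i)^2\qquad\text{or}\qquad\inf_\theta\ \sum_i(f_\theta(x_i)-y_i)^2+\lambda R(\theta)
$$
*over depth-$L$ networks to inverse-polynomial additive error. These problems and path-norm interpolation remain PSPACE-hard if biases are forbidden or are included in the path norm.*

### 4.4 Width of Nearly Optimal Networks

**Theorem 2.** *There is an absolute constant $C$ such that, for all $m\ge L\ge2$, some dataset of $n\le22mL$ samples has $\nu_L(\mathcal D)=1$ and the following property. Every depth-$L$ network with $R(\theta)\le1+n^{-C}$ that fits all labels within $n^{-C}$ has at least $\frac12(2m)^{L-\ell}$ neurons in each hidden layer $\ell$.*

At fixed depth this is $\Omega(n^{L-\ell})$, which matches Lemma 5 below. After the probes are deleted, one neuron per layer is optimal.

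## 5 From Hardness to an Algorithm

By Theorem 2, a polynomial-space algorithm cannot write down a nearly optimal network. It can, however, examine one branch at a time.

Translate the data so that $x_1=0$ and $y_1=0$, and let $M\ge\max(1,\max_i\|x_i\|_\infty)$ be an integer. Let $B_\ell$ be the set of vectors $(g(x_i))_{i\le n}$ computed by clip trees of height $\ell$. Then
$$
B_1=\operatorname{conv}\{\pm(x_{ij})_{i\le n}:j\in[d]\},\qquad B_{\ell+1}=\operatorname{conv}\{\chi(g):g\in B_\ell,\ \chi\text{ a clip}\}.
$$
These sets contain $0$ and lie in $E\cap[-M,M]^n$, where $E=\{g\in\mathbb R^n:g_1=0\}$.

The next lemma is the known representer bound. We prove it by a norm-preserving version of the pruning step in [BMS25, Section 4.3].

**Lemma 5.** *Each point of $B_{\ell+1}$ is a convex combination of at most $n$ vectors $\chi(g)$, with $g\in B_\ell$ and thresholds in $[-M,M]$. The sets $B_\ell$ are compact, and $\nu_L(\mathcal D)$ is attained with at most $n^{L-\ell}$ neurons in layer $\ell$.*

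To turn additive error into relative error, we use a crude bound on the optimum.

**Lemma 6.** *Let $\Lambda=\max_{i\ne i'}|y_i-y_{i'}|/\|x_i-x_{i'}\|_\infty$. Then $\Lambda\le\nu_L(\mathcal D)\le2n^5\Lambda$.*

For a precision $\gamma=2^{-p}$, define the grid $\Gamma=E\cap[-M,M]^n\cap\gamma\mathbb Z^n$.

> **Algorithm 1.** $\mathrm{Member}(g,\ell)$, for $g\in\Gamma$.
>
> 1. If $\ell=1$, use linear programming to return whether $g$ is within $\gamma$ of $B_1$ in $\ell_\infty$.
> 2. Otherwise, enumerate all $g^1,\dots,g^n\in\Gamma$, all clips $\chi_1,\dots,\chi_n$ with thresholds in $[-M,M]\cap\gamma\mathbb Z$, and all probability vectors $(p_i)$ with entries in $\frac{\gamma}{2nM}\mathbb Z$.
> 3. Accept if some choice has $\|g-\sum_ip_i\chi_i(g^i)\|_\infty\le\gamma$ and every call $\mathrm{Member}(g^i,\ell-1)$ accepts.

**Theorem 3.** *Path-norm interpolation is solvable in polynomial space, with $\varepsilon$ given in binary. Hence it is PSPACE-complete, and it remains so when all numbers are given in unary.*

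For fixed $L$, an accepting run has a certificate of polynomial size, so the problem is in NP. The rise to PSPACE is thus an effect of growing depth.

## 6 Conclusion

We determined the complexity of minimum path-norm interpolation for deep ReLU networks of unrestricted width. Removing the width constraint makes the problem convex. Unless $\exists\mathbb R=\mathrm{PSPACE}$, it also makes the problem harder than training a given architecture. The reason is that perturbations invisible on one part of the data can encode a prover's strategy, which the remaining part can test.

Our results are worst-case and use the $\ell_1$ path norm, so they do not cover a Euclidean norm on the first layer. We also leave open the complexity of constant-factor approximation, and whether the problem with no gap lies in PSPACE.

## Appendix

## A General Notation

We write $[k]=\{1,\dots,k\}$, $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. The vectors $e_j$ form the standard basis, and $\mathbf 1$ is the all-ones vector. For an event $A$, $\mathbb E[X;A]$ is the expectation of $X$ times the indicator of $A$. For $q\in\mathbb R^d$, $q[t]\in\mathbb R^Z$ is its block $t$. We write $\omega_{\le t}=(\omega_1,\dots,\omega_t)$.

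An *antichain* is a set of nodes none of which is a proper ancestor of another. Whenever we pass from a node of the path to a later node chosen by a stopping rule, we use optional stopping on a finite tree.

## B Proofs

### B.1 Proof of Lemma 1

Process the hidden layers in order. A neuron whose incoming weights vanish is constant and can be absorbed into the next biases. Rescale every other neuron so that its incoming weights have $\ell_1$ norm $1$, and compensate in its outgoing weights. This preserves $f_\theta$ and $R$, and afterwards $\|W_L\|_1=R(\theta)$.

For a neuron $u$ with preactivation $z_u$ and a sign $\tau$, put
$$
\zeta_{u,\tau}=\tau\,(z_u-z_u(0)),\qquad\varphi_{u,\tau}=\tau\,(\sigma(z_u)-\sigma(z_u(0))).
$$
For an input coordinate, put $\varphi_{j,\tau}=\tau x_j$. Then
$$
\zeta_{u,\tau}=\sum_v|W_{uv}|\,\varphi_{v,\ \tau\operatorname{sign}W_{uv}}.
$$
Moreover, $\varphi_{u,+}$ is the lower clip of $\zeta_{u,+}$ with threshold $-z_u(0)$, and $\varphi_{u,-}$ is the upper clip of $\zeta_{u,-}$ with threshold $z_u(0)$. Unfolding these relations from the output gives the tree. The transition probabilities $|W_{uv}|$ do not involve $\tau$, so the state depends only on the neuron.

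For the converse, use $\max(s,a)=a+\sigma(s-a)$ and $\min(s,a)=a-\sigma(a-s)$, and absorb the constants into biases. Every row of weights then has $\ell_1$ norm $1$, so $R=1$. ∎

In particular, every function in a clip tree vanishes at $0$ and is $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $f_\theta$ is $R(\theta)$-Lipschitz.

### B.2 Proof of Lemma 2

The anchors give $\nu_{k+1}(\mathcal D)\ge1$. For the upper bound we build a monotone tree of height $k+1$.

Its nodes at distance $t\le k$ from the root are the prefixes $\omega_{\le t}$ of positive probability, and transitions follow the conditional law of the next letter. A full word has $k$ equally likely leaves, with coordinates $(t,\omega_t)$. An inner node at distance $t$ has threshold $a_t=-c_t/k$, and its state is $q^t/k$. The root has state $\mathbf 1/d$.

*Retained inputs.* It suffices to show that $\langle q^t,x\rangle\ge-c_t$ for all $t$. Induction from the leaves then shows that no clip changes its argument at $x$, so $g(x)=\langle\mathbf 1,x\rangle/d$.

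The inequality is clear for anchors and pins. For a guard $x=-c_s\mathbf 1_{s,b}+\eta h$, we have $|\eta\langle h,q^t\rangle|\le\eta k=1/(4k)$. There are four cases.

- If $s>t$, fairness gives $\langle q^t,\mathbf 1_{s,b}\rangle=1/2$, so $\langle q^t,x\rangle\ge-3/4-1/4\ge-c_t$.
- If $s<t$, then $\langle q^t,x\rangle\ge-c_s-1/(4k)\ge-c_t$.
- If $s=t$ and the coin of $\omega_t$ is not $b$, then $\langle q^t,x\rangle\ge-1/(4k)$.
- If $s=t$ and the coin is $b$, then $\langle h,q^t\rangle\ge0$ for every allowed $h$, so $\langle q^t,x\rangle\ge-c_t$.

*Probes.* Let $j=(s,z)$ and $x=-2e_j$, and consider a prefix of length $t\ge s$. If $\omega_s\ne z$, its value is $0$. If $\omega_s=z$, its value is $a_t$, because $-2/k<a_k<\dots<a_1$.

A prefix of length $1\le t<s$ therefore receives the average $a_sq^t_j\ge a_s/2>a_t$, which its clip leaves unchanged. The root has value $a_s/(2m)=-c_s/d$, as required. Lemma 1 turns the tree into a network with $R=1$. ∎

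### B.3 Proof of Lemma 3

Make every leaf sign positive. Replace a lower clip with threshold $a$ by $\max(\cdot,\min(a,0))$. Replace an upper clip by $\max(\cdot,-2)$. Denote the new functions by primes.

On $[-2,1]^d$, the old functions take values in $[-2,2]$ and the new ones take values in $[-2,1]$. We prove by induction from the leaves that, on this box,
$$
|\varphi_v-\varphi'_v|\le4(1-\varphi_v(\mathbf 1)).
$$
This holds at the leaves. If it holds for the children of $v$, averaging gives $|\zeta_v-\zeta_v'|\le4(1-\zeta_v(\mathbf 1))$. At the root, that is the claim of the lemma.

Let $v$ be an inner node, and drop the subscript. If $\varphi(\mathbf 1)\le0$, the bound is trivial. Otherwise $\zeta(\mathbf 1)\ge\varphi(\mathbf 1)>0$, and there are three cases.

- *Lower clip with $a\le0$.* Both trees apply the same $1$-Lipschitz map, so the bound follows.
- *Lower clip with $a>0$.* Here $\varphi=(\zeta-a)_+$, $\varphi'=(\zeta')_+$ and $a=\zeta(\mathbf 1)-\varphi(\mathbf 1)$. The error is at most $4(1-\zeta(\mathbf 1))+a\le4(1-\varphi(\mathbf 1))$.
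- *Upper clip.* Positivity of $\varphi(\mathbf 1)$ forces $a>0$. Thus $\varphi=\min(\zeta,a)$ and $a\ge\varphi(\mathbf 1)$, while $\varphi'=\zeta'\le1$. The error is at most $\max(|\zeta-\zeta'|,1-a)\le4(1-\varphi(\mathbf 1))$. ∎

### B.4 Proof of Lemma 4

**Step 1: passing to a monotone tree.** The anchors give $f_\theta(\mathbf 1)-f_\theta(0)\ge1-2\delta$, so $1-2\delta\le R(\theta)\le1+\delta$. The function $g$ of Lemma 1 therefore has $g(\mathbf 1)\ge1-3\delta$ and fits all labels within $6\delta$. By Lemma 3, a monotone tree with the same paths and states fits all labels within $18\delta$. From now on, $g$ denotes the function of this tree and $\pi$ its root state.

**Step 2: the guards bound the thresholds.** In a monotone tree we have $\varphi_v\ge\zeta_v$. Hence the values along the path form a supermartingale, and $\varphi_v(x)\ge\max(a_v,\langle\pi_v,x\rangle)$ at inner nodes.

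Let $S$ be an antichain of inner nodes. Let $V$ be the node where the path meets $S$, or the leaf if the path avoids $S$. Since $\mathbb E\pi_V=\pi$,
$$
g(x)\ge\mathbb E\varphi_V(x)\ge\langle\pi,x\rangle+\mathbb E\big[(a_V-\langle\pi_V,x\rangle)_+;V\in S\big].
$$
Taking $S=\emptyset$ at the pins gives $\pi_j\ge1/d-18\delta$ for all $j$. The coordinates of $\pi$ sum to $1$, so
$$
\|\pi-\mathbf 1/d\|_1\lesssim\delta.\tag{2}
$$
A guard $x$ has label $\langle\mathbf 1,x\rangle/d$. For every guard and every antichain, it follows that
$$
\mathbb E\big[(a_V-\langle\pi_V,x\rangle)_+;V\in S\big]\lesssim\delta.\tag{3}
$$

**Step 3: the probes force near equality.** Fix $j=(t,z)$, and let $b$ be the coin of $z$. Let $S_j$ be the set of inner nodes that satisfy $a_v>\zeta_v(-2e_j)$ and have no proper ancestor with this property. Define $V$ as above for $S=S_j$. No clip changes its argument before $V$, so
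$$
g(-2e_j)=\mathbb E[a_V;V\in S_j]-2\Pr(J=j,\ V\notin S_j).
$$
We also have $\pi_j=\mathbb E[\pi_{V,j};V\in S_j]+\Pr(J=j,\ V\notin S_j)$. Combining the two identities gives
$$
\mathbb E[-c_t\pi_{V,j}-a_V;V\in S_j]+(2-c_t)\Pr(J=j,\ V\notin S_j)=-c_t\pi_j-g(-2e_j)\lesssim\delta,\tag{4}
$$
where the last bound uses (2) and the label of the probe.

For a guard $x_h=-c_t\mathbf 1_{t,b}+\eta h$, we have the identity
$$
-c_t\pi_{V,j}-a_V=c_t\langle\pi_V,\mathbf 1_{t,b}-e_j\rangle-\eta\langle h,\pi_V\rangle-\big(a_V-\langle\pi_V,x_h\rangle\big).
$$
Use it with $h$ when $\langle h,\pi_V\rangle<0$, and with $0$ in place of $h$ otherwise. Substitute into (4), and apply (3) to $x_h$ and $x_0$. Since $1\le c_t\le3/2$, every $h\in\bar H_t\cup\{-\mathbf 1_{t,1-b}\}$ satisfies
$$
\mathbb E\big[\langle\pi_V,\mathbf 1_{t,b}-e_j\rangle+\eta\langle h,\pi_V\rangle_-;\ V\in S_j\big]+\tfrac12\Pr(J=j,\ V\notin S_j)\lesssim\delta.\tag{5}
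$$

All terms in (5) are nonnegative, and $1/\eta\le d^2$. Put $Q_v=k\pi_v$. The first term of (5), together with the choice $h=-\mathbf 1_{t,1-b}$, controls the mass of $Q_V[t]$ away from $z$. The choices $h=\pm(\mathbf 1_t-\mathbf 1/k)$ control the distance of its total mass from $1$. Thus
$$
\mathbb E\big[\|Q_V[t]-e_z\|_1;V\in S_j\big]\lesssim\delta.\tag{6}
$$

**Step 4: defining the word.** Let $T_t$ be the first node of the path in $\bigcup_zS_{(t,z)}$, and let $\omega_t$ be the least $z$ with $T_t\in S_{(t,z)}$. If there is no such node, let $T_t$ be the leaf and let $\omega_t$ be a fixed letter.

By (2), $\mathbb E\langle Q_{T_t},\mathbf 1_t\rangle=k\langle\pi,\mathbf 1_t\rangle$ is within $\lesssim\delta$ of $1$. We split this expectation in two.

- The paths on which $T_t$ is a leaf contribute $\lesssim\delta$, by the last term of (5).
- The other paths contribute $\Pr(T_t\text{ is inner})$, up to an error $\lesssim\delta$, by (6).

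Hence $\Pr(T_t\text{ is a leaf})\lesssim\delta$. Summing (5) and (6) over $z$, and using $\|Q_v\|_1=k$ on the leaf event, we obtain
$$
\mathbb E\|Q_{T_t}[t]-e_{\omega_t}\|_1\lesssim\delta,\qquad\mathbb E\langle h,Q_{T_t}\rangle_-\lesssim\delta\quad(h\in\bar H_t).\tag{7}
$$
Since $\mathbb EQ_{T_t}=k\pi$, claim 1 follows from (2) and (7).

**Step 5: the states are forecasts.** Let $p^t=\mathbb E[\iota(\omega)\mid T_t]$. We show that
$$
\mathbb E\|Q_{T_t}-p^t\|_1\lesssim\delta.\tag{8}
$$
Fix a block $s$, and let $A$ be the event that $T_s$ is visited strictly before $T_t$. A node determines the path leading to it, so $A$ is determined by $T_s$, and also by $T_t$.

On the complement of $A$, we have $Q_{T_t}=\mathbb E[Q_{T_s}\mid T_t]$. Jensen's inequality and the first bound in (7) then control block $s$.

On $A$, the letter $\omega_s$ is determined by $T_t$, so $p^t[s]=e_{\omega_s}$. We also have $\mathbb E[Q_{T_t}\mid T_s]=Q_{T_s}$ there. Consequently,
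$$
\mathbb E\Big[\sum_{z\ne\omega_s}Q_{T_t}[s]_z;A\Big]=\mathbb E\Big[\sum_{z\ne\omega_s}Q_{T_s}[s]_z;A\Big]\lesssim\delta.
$$
The second bound in (7), with $h=\pm(\mathbf 1_s-\mathbf 1/k)$, gives $\mathbb E|\langle Q_{T_t},\mathbf 1_s\rangle-1|\lesssim\delta$. These two estimates control block $s$ on $A$. Summing over $s$ proves (8).

**Step 6: order of the visits.** For $t<k$, let $h=\mathbf 1_{t+1,0}-\mathbf 1_{t+1,1}$. Both $h$ and $-h$ lie in $\bar H_t$, so (7) and (8) give $\mathbb E|\langle h,p^t\rangle|\lesssim\delta$.

If $T_{t+1}$ is visited no later than $T_t$, then $T_t$ determines $\omega_{t+1}$, and so $|\langle h,p^t\rangle|=1$. This event therefore has probability $\lesssim\delta$.

When the visits are in order, $p^t[s]=e_{\omega_s}$ for all $s\le t$. If also $\|Q_{T_t}-p^t\|_1<1$, then $\omega_s$ is the position of the largest entry of $\pi_{T_t}[s]$. Markov's inequality applied to (8) now proves claim 3.

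**Step 7: conditioning on the word alone.** Fix $h\in\bar H_t$, and let $N$ be the set of prefixes on which $\langle h,q^t\rangle<0$. By claim 3, $\omega_{\le t}$ agrees with a function $w(T_t)$ outside an event of probability $\lesssim\delta$. Since $|\langle h,\iota(\omega)\rangle|\le k$, the quantity
$$
\mathbb E\langle h,q^t\rangle_-=-\mathbb E[\langle h,\iota(\omega)\rangle;\ \omega_{\le t}\in N]
$$
differs by $\lesssim\delta$ from
$$
-\mathbb E[\langle h,p^t\rangle;\ w(T_t)\in N]\le\mathbb E\langle h,p^t\rangle_-.
$$
The right side is $\lesssim\delta$ by (7) and (8). This proves claim 2. ∎

### B.5 Proof of Theorem 1

We use IP = PSPACE [LFKN92, Sha92] in the following form.

> For every language in PSPACE, there is a polynomial-time map from instances to CNF formulas $\Phi(u_1,v_1,\dots,u_K,v_K)$ with the following property. Let the $u_i$ be independent fair bits, and let a prover choose each bit $v_i$ knowing $u_1,\dots,u_i$. On a yes-instance, some prover satisfies $\Phi$ with probability $1$. On a no-instance, every prover, possibly randomized, satisfies it with probability at most $1/2$.

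This holds because Shamir's protocol has public coins and perfect completeness. Padding with ignored bits makes the messages alternate bit by bit. The verifier's final test becomes a CNF once the prover appends the gate values of the circuit that computes it.

Take $k=K+1$ and $m=2$, so that $Z=\{0,1\}^2$. Letter $i+1$ represents $(u_i,v_i)$. The first letter is a mask whose purpose is to make the marginals uniform.

For a clause $\kappa$, let $I_\kappa$ be the set of coordinates $(i+1,z)$ such that setting $(u_i,v_i)=z$ satisfies a literal of $\kappa$. Define
$$
h_\kappa=\sum_{j\in I_\kappa}e_j-e_{(1,00)}.
$$
Then $\langle h_\kappa,\iota(\omega)\rangle=-1$ if $\omega_1=00$ and the remaining letters violate $\kappa$. In all other cases it is nonnegative.

Let $H_k$ be the set of these vectors, and let the other $H_t$ be empty. The reduction outputs $L=k+1$ and the dataset of this specification. By (1) it has polynomial size, with $L,d\le n$. Its numbers have the stated bounds. Distinct vectors in $H_k$ give distinct guards, so $|H_k|\le n$.

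*Yes-instances.* Let $(u_i,v_i)_i$ be the transcript of a prover that always wins. Choose $\omega_1$ uniformly and independently, and set $\omega_{i+1}=(u_i,v_i)\oplus\omega_1$. Each letter is uniform, and each coin is fair given the past. When $\omega_1=00$, every clause holds. The word thus satisfies the specification, and Lemma 2 gives $\nu_L(\mathcal D)=1$.

*No-instances.* Suppose a network has $R\le1+\delta$ and all errors at most $\delta=n^{-C}$. Let $\omega$ be the word from Lemma 4, and let $A=\{\omega_1=00\}$. For large $C$, claim 1 gives $\Pr(A)\ge1/8$. Since $q^k=\iota(\omega)$, claim 2 gives
$$
\Pr(\Phi\text{ fails}\mid A)\le8\sum_{h\in H_k}\mathbb E\langle h,q^k\rangle_-\lesssim n\delta.
$$

Define a prover that samples $v_i$ from its conditional law under $\Pr(\cdot\mid A)$, given the history and $u_i$. On histories of probability zero it answers arbitrarily. Couple its game against fair coins with the law $\Pr(\cdot\mid A)$, one round at a time. The two transcripts can first differ only at a coin, so they differ with probability at most
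$$
\sum_{t=1}^{k-1}\mathbb E\Big[\big|\langle q^t,\mathbf 1_{t+1,1}\rangle-\tfrac12\big|\ \Big|\ A\Big]\lesssim\delta,
$$
again by claim 2. The prover therefore loses with probability $\lesssim n\delta$. Since $d\le n$, this is below $1/2$ for a large enough absolute constant $C$, which is a contradiction. ∎

### B.6 Proof of Corollary 1

Let $\delta=n^{-C}$, $r=1+\delta/2$ and $\lambda=\delta^2/2$.

- On a yes-instance, the constrained value is $0$ and the penalized value is at most $\lambda r$.
- On a no-instance, the constrained value is at least $\delta^2$. The penalized value is at least $\min(\delta^2,\lambda(1+\delta))=\lambda(1+\delta)$.

Both gaps are inverse-polynomial.

For the other bias conventions, append a constant coordinate $P=\lceil4L/\delta\rceil$ to each input. Any network on the new inputs gives a network on the old inputs with the same outputs and with $R$ no larger. So the no-case is unchanged.

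In the network of Lemma 2, each bias has absolute value at most $2$. Add a chain of neurons with unit weights that carries the value $P$. Supply each bias from this chain, or from the new coordinate in the first layer, with a weight of absolute value at most $2/P$. The path weights from the original neurons of any one layer to the output sum to $1$. The resulting bias-free interpolator thus has path norm at most $1+2L/P\le r$, and all the gaps persist. ∎

### B.7 Proof of Theorem 2

Let $k=L-1$ and $H_k=\emptyset$. For $t<k$, let
$$
H_t=\{e_{(t+1,z)}-\mathbf 1_{t+1}/(2m):z\in Z\}.
$$
By (1), $n\le8mk+4k^2+8k+2\le22mL$. A uniformly random word satisfies this specification, so $\nu_L(\mathcal D)=1$ by Lemma 2.

Take a network as in the statement, and apply Lemma 4 with $\delta=n^{-C}$. By claims 1 and 2, the conditional law of each letter given the past has expected total variation distance $\lesssim\delta$ from uniform. Coupling letter by letter shows that $\omega$ is within total variation distance $\lesssim\delta$ of the uniform law on $Z^k$.

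Every path has exactly $k$ inner nodes. On the good event of claim 3, $T_t$ is therefore a copy of a neuron in layer $L-t$, and that neuron determines $\omega_{\le t}$. If this layer has $w$ neurons, then a fixed set of at most $w$ prefixes contains $\omega_{\le t}$ outside an event of probability $\lesssim\delta$. Hence
$$
1-w/(2m)^t\lesssim\delta.
$$
For large $C$, this gives $w\ge(2m)^t/2$. ∎

### B.8 Proof of Lemma 5

On $[-M,M]$, a clip is unchanged when its threshold is projected onto $[-M,M]$.

Consider a convex combination $\sum_ip_i\chi_i(g^i)$ with more than $n$ positive weights. The vectors $\chi_i(g^i)$ are the columns of the Jacobian of the predictions with respect to $p$, and they lie in the $(n-1)$-dimensional space $E$. So there is a nonzero $\Delta$ with
$$
\sum_i\Delta_i\chi_i(g^i)=0,\qquad\sum_i\Delta_i=0.
$$
Move $p$ along $\Delta$ until some weight vanishes. The predictions are linear in $p$, so they are preserved exactly. Repeating this leaves at most $n$ terms.

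Compactness of $B_\ell$ follows by induction. By Lemma 1, an interpolator with $R\le r$ exists exactly when $y\in rB_L$. Interpolators exist by the construction in B.9, so the minimum is attained. Applying the reduction at every node gives a tree with at most $n^t$ nodes at each distance $t<L$ from the root. ∎

### B.9 Proof of Lemma 6

The lower bound holds because $f_\theta$ is $R(\theta)$-Lipschitz.

For the upper bound, let $N=n(n-1)/2$. For each pair of inputs, select a coordinate that attains their $\ell_\infty$ distance. Let $w$ have independent uniform entries in $[-1/N,1/N]$ on the selected coordinates and zeros elsewhere, so that $\|w\|_1\le1$.

For a given pair, the inequality
$$
|\langle w,x_i-x_{i'}\rangle|<n^{-4}\|x_i-x_{i'}\|_\infty
$$
holds with probability at most $Nn^{-4}$. Since $N^2<n^4$, there is a $w$ for which it holds for no pair.

The linear spline through the points $(\langle w,x_i\rangle,y_i)$ then has slopes at most $n^4\Lambda$ in absolute value. On the data, it is a constant plus $n-1$ ReLUs whose coefficients are at most $2n^4\Lambda$ in absolute value. Passing their outputs through further neurons of unit weight gives depth $L$ at the same path norm. ∎

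### B.10 Proof of Theorem 3

Let $\Gamma_\ell$ be the set accepted by $\mathrm{Member}(\cdot,\ell)$. We claim that its Hausdorff distance from $B_\ell$ in $\ell_\infty$ is at most $3\ell\gamma$. This is clear for $\ell=1$. Assume it for $\ell-1$.

- Given a point of $\Gamma_\ell$, replace each $g^i$ in its witness by a nearest point of $B_{\ell-1}$. Clips and averages are $1$-Lipschitz, so the point is within $3(\ell-1)\gamma+\gamma$ of $B_\ell$.
- Given a point of $B_\ell$, take the representation in Lemma 5 and replace each $g^i$ by a nearest point of $\Gamma_{\ell-1}$. Then round the thresholds, the weights and the resulting vector. Each rounding adds at most $\gamma$.

This proves the claim.

Let $\rho=\min_{i\ne i'}\|x_i-x_{i'}\|_\infty/(4n^5)$. By Lemma 6, $B_L$ contains the $\ell_\infty$ ball of radius $\rho$ in $E$. Choose $\gamma=2^{-p}$ with $6L\gamma\le\varepsilon\rho$, where $p$ is polynomial in the input length. Enumerate $\Gamma$, and accept if some point of $\Gamma_L$ is within $3L\gamma$ of $y/r$.

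If $\nu_L(\mathcal D)\le r$, then $y/r\in B_L$ and we accept. Conversely, if we accept, then
$$
y/r\in B_L+\varepsilon B_L=(1+\varepsilon)B_L,
$$
so $\nu_L(\mathcal D)\le(1+\varepsilon)r$.

The recursion has depth $L$, and each call stores polynomially many bits. The algorithm therefore runs in polynomial space. Hardness with unary numbers follows from Theorem 1 with $r=1$ and $\varepsilon=n^{-C}$, taking $C$ to be an integer. ∎
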